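\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\setr}{\mathfrak R}
\newcommand{\xd}{\tilde X_d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Dec}{\mathrm{Deceit}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Dual}{\mathrm{Dual}}
\newcommand{\Test}{\overline{\mathrm{Dual}}}
\newcommand{\DU}{\mathsf{DU}}
\newcommand{\SU}{\mathsf{SU}}
\DeclareMathOperator{\interior}{int}

\title{A Short Proof of Optimal Learning for Structured Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

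\begin{document}
\maketitle

\begin{abstract}
We revisit multi-armed bandits whose reward distributions are known to lie in a compact convex set. For these problems, Van Parys and Golrezaei introduced the policy DUSA. They proved that its regret matches the information-theoretic lower bound up to an accuracy parameter, and that it explores in only logarithmically many rounds. We give a short, self-contained proof of both guarantees, for the same policy and under the same assumption on the rewards. The only probabilistic step is an exponential moment bound for one random variable, which does not depend on the policy. Everything else is counting along a sample path and elementary convexity. The proof covers every positive accuracy parameter and gives slightly smaller constants.
\end{abstract}

\section{Introduction}

A decision-maker who knows how the arms of a bandit are related can learn about one arm by pulling another. The lower bound of \citet{GL} says how much regret such knowledge can save. When the knowledge is a convex constraint on the reward distributions, the Dual Structure-based Algorithm (DUSA) of \citet{VG} comes arbitrarily close to this bound. It exploits whenever a univariate dual test certifies the empirically best arm. Otherwise it explores, at rates computed from the dual of the lower bound problem.

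The analysis of DUSA fills several appendices. It rests on a concentration inequality for adaptively weighted sums of divergences, a deviation bound at stopping times, and continuity theorems for set-valued mappings. \emph{We ask how little is needed to prove that DUSA, left unchanged, is optimal.} Our answer, Theorem~\ref{thm:main}, comes from three simplifications.

\textbf{One random variable.} We show that only badly estimated arms can mislead the test. Their total influence, over all rounds at once, is bounded by one random variable $L$, whose exponential moments follow from counting empirical distributions. This replaces both concentration bounds of the original proof. We use no martingale, stopping time or peeling argument.

\textbf{Counting along a sample path.} Given $L$, we bound the regret deterministically. In particular, we need no estimate of how fast forced exploration raises the number of pulls. An exploration round that is not forced already certifies that every arm has been pulled often.

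\textbf{Continuity from convexity.} Near the true reward distribution, the information distance in the lower bound is a bounded convex function of that distribution. This makes the lower bound continuous, and one strictly feasible point then makes the updates of DUSA continuous. We need neither perturbed auxiliary problems nor selection theorems.

The outside results we use are Fenchel's duality theorem and textbook properties of relative entropy. We assume no lemma of \citet{VG}.

\section{Related Work}

The only earlier proof of the regret bound of DUSA that we know is that of \citet{VG}. It follows the analysis of the OSSB policy by \citet{CMP}, and it extends a concentration inequality of \citet{MCP} from Bernoulli to finitely supported rewards. Mixture martingales are another route to such inequalities \citep{KK}. For finitely supported rewards, a Dirichlet mixture gives a short argument \citep{AGP}. However, its threshold contains a multiple of the logarithm of each arm's number of pulls, which is more than the test of DUSA can absorb. Other asymptotically optimal policies are studied by \citet{DSK}, \citet{JZ}, \citet{DM} and \citet{WF}. Their theorems concern different algorithms and do not cover DUSA.

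Our probabilistic argument is closest to that of \citet[Lemma~9 of the arXiv version]{HT} for unstructured bandits. They use the method of types to weigh the exponentially long delay caused by an underestimated optimal arm against the exponentially small probability of that underestimate. \citet{KHKN} carry this approach to dueling bandits, with a statistic to which, by design, only the comparisons that an arm appears to lose contribute. Lemma~\ref{lem:L} is a variant of their idea. What we add is the observation that the general test of DUSA can be reduced to the badly estimated arms, and that the same variable $L$ then controls exploration as well.

Several steps are taken from \citet{VG} and proved again here. These are the split into phases, the Lagrangian calculation, the strictly feasible point, the scaling argument for the shallow update, and the conclusion drawn from a failed test. They also evaluate the test at a modification of the true distribution. They modify it on the empirically optimal arms only, whereas we modify it on every well-estimated arm. This change is what makes their concentration inequality unnecessary. Our arguments about bounded convex functions and least-norm points are standard in convex analysis.

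\section{Structured Multi-armed Bandit Problems}

\textbf{Setup.} Let $X$ be a finite set of at least two arms and $\setr\subset\R_+$ a finite set of rewards. Let $\cP_\Omega$ consist of the arrays $Q=(Q(r,x))_{r\in\setr,x\in X}$ whose columns $Q(x)$ are probability vectors. Each pull of arm $x$ gives an independent reward with distribution $P(x)$. The decision-maker knows only that $P$ lies in a compact convex set $\cP\subseteq\cP_\Omega$. Interiors and balls are taken in the affine hull of $\cP_\Omega$, so the points of $\interior\cP$ have positive entries.

\textbf{Regret.} Write
\[
m(x,Q)=\textstyle\sum_r rQ(r,x),\qquad \Rew^\star(Q)=\max_x m(x,Q),\qquad \Delta(x,Q)=\Rew^\star(Q)-m(x,Q),
\]
and let $\Delta(Q)$ be the vector of gaps. The optimal arms form the set $X^\star(Q)$, and the other arms form $\tilde X(Q)$. If $x_t$ is the arm pulled in round $t$, the regret is $\Reg(T,P)=\E\sum_{t\le T}\Delta(x_t,P)$. We denote by $N_t(x)$ the number of pulls of $x$ before round $t$, and by $P_t(x)$ the empirical distribution of the rewards from those pulls.

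\section{Regret Lower Bound}

For $p,q\in\R_+^{\setr}$, let
\[
I(p,q)=\textstyle\sum_r\big[p(r)\log(p(r)/q(r))-p(r)+q(r)\big],
\]
with the usual conventions at zero and with $0\cdot\infty=0$. This function is nonnegative and jointly convex. On probability vectors it is the relative entropy, and Pinsker's inequality $I(p,q)\ge\frac12\|p-q\|_1^2$ holds.

For $Q\in\cP_\Omega$ and $y\in X$, the \emph{deceitful} distributions are
\[
\Dec(y,Q)=\{M\in\cP:\ M(x)=Q(x)\ \ \forall x\in X^\star(Q),\ \ m(y,M)>\Rew^\star(Q)\}.
\]
Let $\xd(Q)\subseteq\tilde X(Q)$ be the set of arms $y$ for which this set is nonempty. For exploration rates $\eta\in\R_+^X$, define
\begin{align*}
\Dist(\eta,y,Q)&=\inf\big\{\textstyle\sum_{x\in\tilde X(Q)}\eta(x)I(Q(x),M(x)):\ M\in\Dec(y,Q)\big\},\\
C(Q)&=\inf\big\{\ip{\eta}{\Delta(Q)}:\ \eta\ge0,\ \ \Dist(\eta,y,Q)\ge1\ \ \forall y\in\xd(Q)\big\}.
\end{align*}
The lower bound of \citet{GL} is $C(P)\log T$. It is our benchmark, but we do not use it in any proof.

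\subsection{Continuity of the Lower Bound}

Throughout, $P$ satisfies the assumption of \citet{VG}.

\begin{assumption}\label{ass}
(i) $P$ has a unique optimal arm $x^\star$. (ii) For every arm $y\ne x^\star$,
\[
\max\{m(y,M):\ M\in\cP,\ M(x^\star)=P(x^\star)\}\ne\Rew^\star(P).
\]
(iii) $P\in\interior\cP$.
\end{assumption}

The original statement of (ii) ranges over all arms. It is meant for the suboptimal ones, since equality always holds at $x^\star$. By (iii), moving a member of $\Dec(y,P)$ slightly towards $P$ puts it in the interior of $\cP$. We may therefore fix
\begin{equation}\label{eq:My}
M_y\in\Dec(y,P)\cap\interior\cP\qquad\text{for each }y\in\xd(P).
\end{equation}

\begin{proposition}[Continuity of the Lower Bound]\label{prop:C}
There is a closed ball $U\subseteq\cP$ centered at $P$ on which $X^\star(Q)=\{x^\star\}$ and $\xd(Q)=\xd(P)$. Moreover, $C$ is finite and continuous at $P$.
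\end{proposition}

We prove this in Appendix~\ref{app:C}.

\subsection{Dual Representation}

Let $\cK=\{\theta M:\theta\ge0,\ M\in\cP\}$, let $\cK^\star=\{\lambda:\ip{\lambda}{M}\ge0\ \forall M\in\cK\}$, and put $\Lambda=\R_+\times\R\times\cK^\star$. For $Q\in\cP_\Omega$, $y\in\tilde X(Q)$ and $\mu=(\alpha,\beta,\lambda)\in\Lambda$, write
\[
c_{y,\mu}(r,x)=\lambda(r,x)+\beta+\alpha r\,\mathbf 1(x=y).
\]
If $c_{y,\mu}(r,x)\le\eta(x)$ for all $r\in\setr$ and $x\in\tilde X(Q)$, the dual function is
\begin{equation}\label{eq:dual}
\begin{aligned}
\Dual(\eta,y,Q;\mu)={}&\sum_{x\in\tilde X(Q),\,r}\eta(x)Q(r,x)\log\Big(1-\frac{c_{y,\mu}(r,x)}{\eta(x)}\Big)\\
&-\sum_{x\in X^\star(Q),\,r}\lambda(r,x)Q(r,x)+\alpha\Rew^\star(Q)+\beta|\tilde X(Q)|,
\end{aligned}
\end{equation}
where a term of the first sum with $\eta(x)Q(r,x)=0$ is zero. Otherwise the dual function is $-\infty$. The dual-test function is
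\[
\Test(\eta,y,Q;\mu)=\sup_{\rho\ge0}\Dual(\eta,y,Q;\rho\mu).
\]

\begin{lemma}[Dual Function]\label{lem:dual}
Let $Q\in\cP_\Omega$, $y\in\tilde X(Q)$ and $\eta\ge0$.
\begin{enumerate}
\item[(a)] $\Dual$ is concave in $(\eta,\mu)$. Both $\Dual$ and $\Test$ depend on $\eta$ only through $(\eta(x))_{x\in\tilde X(Q)}$ and are nondecreasing in it. The function $\Test$ is positively homogeneous in $\eta$.
\item[(b)] $\Dual(\eta,y,Q;\mu)\le\Test(\eta,y,Q;\mu)\le\Dist(\eta,y,Q)$ for every $\mu\in\Lambda$.
\item[(c)] If $Q=P$ and $y\in\xd(P)$, then some $\mu\in\Lambda$ gives equality throughout (b).
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:dual}. Parts (a) and (b) allow $Q\notin\cP$ and allow ties, so they apply to every empirical distribution.

\section{High-Level Ideas of Our Proof}

DUSA exploits in round $t$ only if every distribution $M$ that is deceitful for $P_t$ satisfies
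\[
\textstyle\sum_xN_t(x)I(P_t(x),M(x))\ge(1+\epsilon)\log t.
\]
Suppose that it exploits a wrong arm. The natural step is to take $M$ essentially equal to $P$ and to show that the sum is rarely this large. Counting empirical distributions is too crude for that purpose. It loses a factor polynomial in the counts $N_t(x)$, which may be of order $t$, while the test leaves only a factor $t^\epsilon$ to spare.

The loss comes from arms with many pulls, and those arms are well estimated. Since $P$ is an interior point, we can set $M(x)=P_t(x)$ on every well-estimated arm and $M(x)=P(x)$ on the others. This $M$ still lies in $\cP$ and still has optimal arm $x^\star$, but the well-estimated arms have vanished from the sum. An arm that is badly estimated after $n$ pulls has probability exponentially small in $n$, which absorbs any polynomial in $n$. The remaining sum is therefore bounded, for all $t$ at once, by a variable $L$ with $\E e^{\theta L}<\infty$ for every $\theta<1$. The mistake can thus occur only while $t\le e^{L/(1+\epsilon)}$, and this time has finite expectation.

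\section{Dual Structure Algorithm (DUSA)}

We now recall the policy. Fix $\epsilon>0$ and put
\[
f(s)=\frac{\epsilon s}{1+\log(1+s)},\qquad \delta(Q)=\frac{\epsilon}{2\sum_x\Delta(x,Q)},\qquad Z=\R_+^X\times\Lambda^X.
\]

\textbf{Deep update.} $\DU(Q)$ is the point $(\eta,\mu)\in Z$ of least Euclidean norm that satisfies
\begin{equation}\label{eq:DU}
\begin{aligned}
\Dual(\eta,y,Q;\mu(y))&\ge1&&\forall y\in\xd(Q),\\
\ip{\eta}{\Delta(Q)}&\le C(Q)+\epsilon,\\
\eta(x)&\ge\delta(Q)&&\forall x\in\tilde X(Q),\\
\eta(x)-c_{y,\mu(y)}(r,x)&\ge\delta(Q)&&\forall x\in\tilde X(Q),\ y\in\xd(Q),\ r\in\setr.
\end{aligned}
\end{equation}

\textbf{Shallow update.} For $(\eta',\mu)\in Z$, $\SU(Q,\eta',\mu)$ is the vector $\eta\ge0$ nearest to $\eta'$ in Euclidean distance that satisfies
\begin{equation}\label{eq:SU}
\Test(\eta,y,Q;\mu(y))\ge1\quad\forall y\in\xd(Q),\qquad\quad \ip{\eta}{\Delta(Q)}\le\overline C(Q;\mu)+2\epsilon.
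\end{equation}
Here $\overline C(Q;\mu)$ is the infimum of $\ip{\eta}{\Delta(Q)}$ over the $\eta\ge0$ that satisfy the first group of constraints.

\textbf{Initialization.} DUSA pulls each arm once and picks an initial point $(\eta'_{|X|+1},\mu_{|X|+1})\in Z$. Each later round $t$ is an exploitation round or an exploration round. Let $s_t$ be the number of exploration rounds before round $t$.

\textbf{Exploitation.} The sufficient information test is
\begin{equation}\label{eq:test}
\Test\big(N_t/\log t,\,y,\,P_t;\,\mu_t(y)\big)\ge1+\epsilon\qquad\forall y\in\xd(P_t).
\end{equation}
If it holds, DUSA pulls a least pulled arm $x_t^\star$ of $X^\star(P_t)$ and leaves $(\eta'_t,\mu_t)$ unchanged.

\textbf{Exploration.} If the test fails, there are two cases.
\begin{itemize}
\item \emph{Forced round.} If $\min_xN_t(x)\le f(s_t)$, DUSA pulls a least pulled arm.
\item \emph{Tracking round.} Otherwise it computes $\eta_t=\SU(P_t,\eta'_t,\mu_t)$ and an arm $\bar x_t$ that minimizes $N_t(x)/\eta_t(x)$, with $n/0=\infty$. It pulls $x_t^\star$ if $N_t(x_t^\star)\le N_t(\bar x_t)$, and it pulls $\bar x_t$ if not.
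\end{itemize}
It then sets $(\eta'_{t+1},\mu_{t+1})=\DU(P_t)$.

Our proof does not depend on the remaining conventions. Ties may be broken in any way. The minimum defining $\bar x_t$ may range over $X$ or over $\tilde X(P_t)$; both versions appear in \citet{VG}. If the deep update is undefined, it may return any point of $Z$. If the shallow update has no solution, $\bar x_t$ may be any arm. Neither failure occurs near $P$, as we show in Appendix~\ref{app:updates}.

\begin{proposition}[Stability of the Updates]\label{prop:updates}
For all $Q,Q'$ close enough to $P$, both $\DU(Q')$ and $\SU(Q,\DU(Q'))$ exist. With $(\eta^\star,\mu^\star)=\DU(P)$, we have $\SU(Q,\DU(Q'))\to\eta^\star$ as $Q,Q'\to P$.
\end{proposition}

The vector $\eta^\star$ is denoted $\eta'_\epsilon(P)$ by \citet{VG}. Minimality of the norm gives $\eta^\star(x^\star)=0$.

\begin{theorem}[Regret Bound of DUSA]\label{thm:main}
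Let $P$ satisfy Assumption~\ref{ass} and let $\epsilon>0$. Under DUSA,
\[
\limsup_{T\to\infty}\frac{\Reg(T,P)}{\log T}\le(1+\epsilon)\big(C(P)+\epsilon\big),\qquad
\limsup_{T\to\infty}\frac{\E[s_T]}{\log T}\le(1+\epsilon)\,|X|\,\|\eta^\star\|_\infty.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem~3 of \citet{VG} states, for $0<\epsilon<1/|X|$, the respective bounds
\[
(1+\epsilon)\Big(C(P)+\epsilon\big(1+\textstyle\sum_x\Delta(x,P)\big)\Big)\qquad\text{and}\qquad(1+\epsilon)|X|^2\big(\|\eta^\star\|_\infty+\epsilon\big).
\]
Both follow from Theorem~\ref{thm:main}. The gain in the constants is incidental; the factor $|X|$ already appears at an intermediate step of their proof.

\begin{remark}[Nondeceitful Bandits]\label{rem}
If $\xd(P)=\emptyset$, the regret of DUSA is bounded in $T$, as \citet{VG} observed. We recover this at the end of Appendix~\ref{app:main}.
\end{remark}

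\section{Concluding Remarks}

We have derived the guarantees of DUSA from one moment bound, one counting rule and the continuity of its updates. The argument uses the interior-point assumption in an essential way, since that assumption lets us move each arm separately without leaving $\cP$. Structures with empty interior, such as exactly linear bandits, lie outside both the original theorem and ours. It would be interesting to find an equally short analysis for them, and for infinite reward sets.

\begin{thebibliography}{99}\small

\bibitem[Al Marjani et~al.(2021)]{AGP}
Al Marjani A, Garivier A, Proutiere A (2021) Navigating to the best policy in Markov decision processes. arXiv:2106.02847.

\bibitem[Combes et~al.(2017)]{CMP}
Combes R, Magureanu S, Proutiere A (2017) Minimal exploration in structured stochastic bandits. \emph{Advances in Neural Information Processing Systems} 30. arXiv:1711.00400.

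\bibitem[Degenne et~al.(2020)]{DSK}
Degenne R, Shao H, Koolen WM (2020) Structure adaptive algorithms for stochastic bandits. arXiv:2007.00969.

\bibitem[Dong and Ma(2022)]{DM}
Dong K, Ma T (2022) Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.

\bibitem[Graves and Lai(1997)]{GL}
Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization} 35(3):715--743.

\bibitem[Honda and Takemura(2011)]{HT}
Honda J, Takemura A (2011) An asymptotically optimal policy for finite support models in the multiarmed bandit problem. \emph{Machine Learning} 85:361--391. arXiv:0905.2776.

\bibitem[Jun and Zhang(2020)]{JZ}
Jun KS, Zhang C (2020) Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. arXiv:2006.08754.

\bibitem[Kaufmann and Koolen(2021)]{KK}
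Kaufmann E, Koolen WM (2021) Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research} 22. arXiv:1811.11419.

\bibitem[Komiyama et~al.(2015)]{KHKN}
Komiyama J, Honda J, Kashima H, Nakagawa H (2015) Regret lower bound and optimal algorithm in dueling bandit problem. \emph{Conference on Learning Theory}. arXiv:1506.02550.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
Lattimore T, Szepesv\'ari C (2020) \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Magureanu et~al.(2014)]{MCP}
Magureanu S, Combes R, Proutiere A (2014) Lipschitz bandits: Regret lower bounds and optimal algorithms. \emph{Conference on Learning Theory}.

\bibitem[Rockafellar(1970)]{Roc}
Rockafellar RT (1970) \emph{Convex Analysis}. Princeton University Press.

\bibitem[Van Parys and Golrezaei(2020)]{VG}
Van Parys B, Golrezaei N (2020) Optimal learning for structured bandits. arXiv:2007.07302. Published in \emph{Management Science}, doi:10.1287/mnsc.2020.02108.

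\bibitem[Wagenmaker and Foster(2023)]{WF}
Wagenmaker A, Foster DJ (2023) Instance-optimality in interactive decision making: Toward a non-asymptotic theory. arXiv:2304.12466.

\end{thebibliography}

\appendix

\section{Duality Results: Proof of Lemma \ref{lem:dual}}\label{app:dual}

\textbf{Lagrangian.} For $h,q\ge0$ and $c\in\R$,
\[
\inf_{u>0}\Big\{h\Big(q\log\frac qu-q+u\Big)-cu\Big\}=
\begin{cases}hq\log(1-c/h)&\text{if }c\le h,\\-\infty&\text{if }c>h,\end{cases}
\]
where the first value is read as zero when $hq=0$. Indeed, if $hq=0$, the expression is $(h-c)u$. If $hq>0$, it is minimized at $u=hq/(h-c)$ when $c<h$, and it tends to $-\infty$ as $u\to\infty$ when $c\ge h$. Allowing $u=0$ does not change the infimum.

Apply this to each entry $(r,x)$ with $x\in\tilde X(Q)$. We get $\Dual(\eta,y,Q;\mu)=\inf_M\Phi(M)$, where
\[
\Phi(M)=\sum_{x\in\tilde X(Q)}\eta(x)I(Q(x),M(x))-\ip{\lambda}{M}-\beta\Big(\sum_{r,x}M(r,x)-|X|\Big)-\alpha\big(m(y,M)-\Rew^\star(Q)\big).
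\]
Here $M$ ranges over the arrays that equal $Q$ on $X^\star(Q)$ and are positive elsewhere. Replacing ``positive'' by ``nonnegative'' gives the same infimum.

\textbf{Part (a).} For each such positive $M$, $\Phi(M)$ is linear in $(\eta,\mu)$, is nondecreasing in $\eta$, and involves only the rates of arms in $\tilde X(Q)$. So $\Dual$ is concave and positively homogeneous in $(\eta,\mu)$ and has the last two properties. These two pass to $\Test$. Substituting $a\rho$ for $\rho$ shows that $\Test(a\eta,y,Q;\mu)=a\,\Test(\eta,y,Q;\mu)$ for $a>0$.

\textbf{Part (b).} For $M\in\Dec(y,Q)$, each of the three terms subtracted in $\Phi(M)$ is nonnegative. Hence $\Dual\le\Dist$ for all dual variables in $\Lambda$, and in particular for every $\rho\mu$. Taking $\rho=1$ gives $\Dual\le\Test$.

\textbf{Part (c).} We use the following case of Fenchel's duality theorem \citep[Theorem~31.1]{Roc}.
\begin{quote}
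Let $F$ be a real-valued convex function on a convex set $D\subseteq\R^n$. Let $G\subseteq\R^n$ be a convex set that is closed under multiplication by positive scalars. Suppose that the relative interiors of $D$ and $G$ meet, and that $F\ge v$ on $D\cap G$. Then there is a vector $w$ such that $\ip w\cdot\ge0$ on $G$ and $F-\ip w\cdot\ge v$ on $D$.
\end{quote}
Take $G=\cK\times(0,\infty)$, $F(M,u)=\sum_{x\ne x^\star}\eta(x)I(P(x),M(x))$ and
\[
D=\{(M,u):\ M>0,\ \ M(x^\star)=P(x^\star),\ \ u=m(y,M)-\Rew^\star(P)\}.
\]
If $(M,u)\in D\cap G$, then $M\in\cK$ has a column with sum one, so $M\in\cP$. Thus $M\in\Dec(y,P)$, and $F(M,u)\ge v:=\Dist(\eta,y,P)$.

The set $D$ is relatively open. The point $M_y$ of \eqref{eq:My} lies in the relative interior of $\cK$, because the positive multiples of $\interior\cP$ form an open subset of the space of arrays with equal column sums. So the two relative interiors meet at $(M_y,\,m(y,M_y)-\Rew^\star(P))$.

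Write the resulting vector as $w=(\lambda,\alpha)$. Nonnegativity on $G$ gives $\lambda\in\cK^\star$ and $\alpha\ge0$. The inequality on $D$ says that $\inf_M\Phi(M)\ge v$ for $\mu=(\alpha,0,\lambda)$. \qed

\section{Proof of Theorem \ref{thm:main}: Regret Bound of DUSA}\label{app:main}

Fix $\xi\in(0,1)$. By Pinsker's inequality and Propositions~\ref{prop:C} and~\ref{prop:updates}, there is a $\kappa>0$ such that
\[
\mathcal N=\{Q\in\cP_\Omega:\ I(Q(x),P(x))\le\kappa\ \ \forall x\in X\}
\]
is contained in $U$, and such that the updates below exist and satisfy
\begin{equation}\label{eq:close}
\|\SU(Q,\DU(Q'))-\eta^\star\|_\infty\le\xi\qquad\forall Q,Q'\in\mathcal N.
\end{equation}

\subsection{Moment Bound and Counting Rule}

Draw in advance an i.i.d.\ reward sequence for each arm, independently across arms, and let the $n$th pull of an arm reveal the $n$th term of its sequence. This does not change the law of the play \citep[Section~4.6]{LS}. Let $\hat P_n(x)$ be the empirical distribution of the first $n$ terms for arm $x$, so that $P_t(x)=\hat P_{N_t(x)}(x)$. Define
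\[
I_n(x)=I(\hat P_n(x),P(x)),\qquad L_x=\sup_{n\ge1}\ nI_n(x)\,\mathbf 1(I_n(x)>\kappa),\qquad L=\sum_xL_x.
\]

\begin{lemma}[Moment Bound]\label{lem:L}
$\E e^{\theta L}<\infty$ for every $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
The variable $\hat P_n(x)$ takes at most $(n+1)^{|\setr|}$ values $q$. The probability under $P(x)$ of any sequence with empirical distribution $q$ is $e^{-nI(q,P(x))}$ times its probability under $q$. Hence $\hat P_n(x)=q$ has probability at most $e^{-nI(q,P(x))}$. Bounding the supremum by a sum, we get
\[
\E e^{\theta L_x}\le1+\sum_{n\ge1}\ \sum_{q:\,I(q,P(x))>\kappa}e^{-(1-\theta)nI(q,P(x))}\le1+\sum_{n\ge1}(n+1)^{|\setr|}e^{-(1-\theta)\kappa n}<\infty.
\]
The variables $L_x$ are independent, so $\E e^{\theta L}=\prod_x\E e^{\theta L_x}<\infty$.
\end{proof}

From here until we take expectations, we argue on a fixed sample path with $L<\infty$. Call arm $x$ \emph{accurate} in round $t$ if $I(P_t(x),P(x))\le\kappa$. By the definition of $L$,
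\begin{equation}\label{eq:L}
\sum_{x\text{ not accurate in round }t}N_t(x)I(P_t(x),P(x))\le L.
\end{equation}
In particular, \emph{every arm with $N_t(x)>L/\kappa$ is accurate}.

We also use the following \emph{counting rule}. For any arm $x$ and real $n\ge0$, at most $n$ rounds $t>|X|$ have $x_t=x$ and $N_t(x)\le n$. The reason is that $N_t(x)$ takes distinct positive integer values in these rounds.

\subsection{Exploitation Phase}

By the counting rule, at most $|X|L/\kappa$ exploitation rounds have $N_t(x_t)\le L/\kappa$. Consider any other exploitation round with $x_t\ne x^\star$. Since $x_t$ is a least pulled arm of $X^\star(P_t)$, every arm of $X^\star(P_t)$ is accurate. Define
\[
M(x)=\begin{cases}P_t(x)&\text{if $x$ is accurate in round $t$},\\P(x)&\text{otherwise}.\end{cases}
\]
Then $M\in\mathcal N\subseteq U$, so $M$ lies in $\cP$ and its unique optimal arm is $x^\star$. Also, $M$ agrees with $P_t$ on $X^\star(P_t)$, and $m(x^\star,M)>m(x_t,M)=\Rew^\star(P_t)$. Thus $M\in\Dec(x^\star,P_t)$, and so $x^\star\in\xd(P_t)$. The test \eqref{eq:test} for $y=x^\star$, Lemma~\ref{lem:dual}(b) and \eqref{eq:L} give
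\[
(1+\epsilon)\log t\le\sum_xN_t(x)I(P_t(x),M(x))\le L.
\]
Hence at most $|X|L/\kappa+e^{L/(1+\epsilon)}$ exploitation rounds pull a suboptimal arm.

\subsection{Exploration Phase}

Fix a horizon $T>|X|$ and put $\ell=(1+\epsilon)\log T$.

\textbf{Forced rounds.} Since $f(s)=o(s)$, there is a constant $A\ge0$ such that $|X|f(s)\le\xi s+A$ for all $s\ge0$. A forced round $t\le T$ therefore has $N_t(x_t)\le(\xi s_{T+1}+A)/|X|$. By the counting rule, there are at most $\xi s_{T+1}+A$ such rounds.

\textbf{Early tracking rounds.} Let $S=(2L/(\epsilon\kappa))^2$. Let $\tau$ be the first tracking round with $s_\tau\ge S$, or $\tau=\infty$ if there is none. The counter $s_t$ takes distinct nonnegative integer values in exploration rounds. So at most $S+2$ tracking rounds have $t\le\tau$.

\textbf{Late tracking rounds.} Suppose that $\tau<\infty$. Since $\log(1+s)\le\sqrt s$, we have $f(s)\ge\epsilon\sqrt s/2$ for all integers $s\ge0$. Round $\tau$ is not forced, so
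\[
\min_xN_\tau(x)>f(s_\tau)\ge L/\kappa.
\]
The counts never decrease, so $P_u\in\mathcal N$ for all $u\ge\tau$.

Consider a tracking round $t$ with $\tau<t\le T$. Its pair $(\eta'_t,\mu_t)$ equals $\DU(P_u)$ for some $u$ with $\tau\le u<t$. By \eqref{eq:close}, $\eta_t$ satisfies \eqref{eq:SU} and $\|\eta_t-\eta^\star\|_\infty\le\xi$. Some arm $x\in\tilde X(P_t)$ must have $N_t(x)<(1+\epsilon)\eta_t(x)\log t$. Otherwise Lemma~\ref{lem:dual}(a) would give
\[
\Test(N_t/\log t,y,P_t;\mu_t(y))\ge(1+\epsilon)\,\Test(\eta_t,y,P_t;\mu_t(y))\ge1+\epsilon\qquad\forall y\in\xd(P_t),
\]
and the test would pass. As $\bar x_t$ minimizes $N_t(x)/\eta_t(x)$, it follows that
\[
N_t(\bar x_t)\le\big(\eta^\star(\bar x_t)+\xi\big)\ell.
\]
The arm pulled is $\bar x_t$ or $x_t^\star=x^\star$, and in both cases $N_t(x_t)\le N_t(\bar x_t)$. By the counting rule, there are at most $|X|(\|\eta^\star\|_\infty+\xi)\ell$ late tracking rounds. By the same rule, each arm $x\ne x^\star$ is pulled in at most $(\eta^\star(x)+\xi)\ell$ of them.

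\subsection{Total Regret}

Collect the terms that do not depend on $T$, including the $|X|$ initial rounds, in
\[
W=|X|+|X|L/\kappa+e^{L/(1+\epsilon)}+A+S+2.
\]
Lemma~\ref{lem:L} gives $\E W<\infty$. We have shown that
\begin{align}
s_{T+1}&\le W+\xi s_{T+1}+|X|\big(\|\eta^\star\|_\infty+\xi\big)\ell,\label{eq:s}\\
\sum_{t\le T}\Delta(x_t,P)&\le\|\Delta(P)\|_\infty\big(W+\xi s_{T+1}\big)+\ell\sum_x\Delta(x,P)\big(\eta^\star(x)+\xi\big).\label{eq:r}
\end{align}
Since $s_{T+1}\le T$, we may take expectations in \eqref{eq:s} and rearrange. This gives
\[
\limsup_{T\to\infty}\frac{\E[s_{T+1}]}{\log T}\le\sigma_\xi:=\frac{(1+\epsilon)|X|(\|\eta^\star\|_\infty+\xi)}{1-\xi}.
\]
By \eqref{eq:DU}, $\ip{\eta^\star}{\Delta(P)}\le C(P)+\epsilon$. So \eqref{eq:r} gives
\[
\limsup_{T\to\infty}\frac{\Reg(T,P)}{\log T}\le\xi\sigma_\xi\|\Delta(P)\|_\infty+(1+\epsilon)\big(C(P)+\epsilon+\xi\|\Delta(P)\|_1\big).
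\]
The left-hand sides do not depend on $\xi$. Letting $\xi\to0$ proves the theorem. \qed

\medskip
For Remark~\ref{rem}, suppose that $\xd(P)=\emptyset$. The test then passes whenever $P_t\in\mathcal N$, so $\tau=\infty$ and there are no late tracking rounds. The terms containing $\ell$ drop out of \eqref{eq:s} and \eqref{eq:r}. We obtain $\Reg(T,P)\le\|\Delta(P)\|_\infty\,\E W/(1-\xi)$ for all $T$.

\section{Continuity Results}

\subsection{Proof of Proposition \ref{prop:C}}\label{app:C}

\textbf{The partition of the arms.} For all $Q$ near $P$, we have $Q\in\cP$ and $X^\star(Q)=\{x^\star\}$. By \eqref{eq:My}, we also have
\begin{equation}\label{eq:shift}
M_y+Q-P\in\Dec(y,Q)\cap\interior\cP\qquad\forall y\in\xd(P).
\end{equation}
Thus $\xd(P)\subseteq\xd(Q)$. Now let $y\ne x^\star$ lie outside $\xd(P)$. By Assumption~\ref{ass}(ii), the compact set $\{M(x^\star):M\in\cP,\ m(y,M)\ge m(x^\star,M)\}$ does not contain $P(x^\star)$. For $Q$ near $P$ it does not contain $Q(x^\star)$ either, so $y\notin\xd(Q)$. Let $U$ be a closed ball centered at $P$, of radius $\varrho>0$, on which all these statements hold.

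\textbf{The lower bound.} If $\xd(P)=\emptyset$, then $C=0$ on $U$. Otherwise let $y\in\xd(P)$, let $w$ be a probability vector supported on $X\setminus\{x^\star\}$, and put $g(Q)=\Dist(w,y,Q)$. The function $g$ is convex on $U$, because it is the infimum over $M$ of a jointly convex function on the convex set
\[
\{(Q,M)\in U\times\cP:\ M(x^\star)=Q(x^\star),\ \ m(y,M)>m(x^\star,Q)\}.
\]
By \eqref{eq:shift} and the compactness of $U$, we have $0\le g\le B$ on $U$ for a constant $B$ independent of $w$ and $y$.

For $Q\in U\setminus\{P\}$, set $\theta=\|Q-P\|/\varrho$ and $R_\pm=P\pm(Q-P)/\theta\in U$. Then $Q=(1-\theta)P+\theta R_+$ and $P=(Q+\theta R_-)/(1+\theta)$. Convexity therefore gives $|g(Q)-g(P)|\le\theta B$.

Since $\Dist$ is positively homogeneous in the rates,
\[
\frac1{C(Q)}=\sup_w\ \frac{\min_{y\in\xd(P)}\Dist(w,y,Q)}{\ip w{\Delta(Q)}}\qquad\forall Q\in U.
\]
As $Q\to P$, the numerator and the denominator converge uniformly in $w$. The numerator is bounded, and the denominator is bounded away from zero. So the right-hand side is finite and continuous at $P$.

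It is also positive at $P$, as we see by taking $w$ uniform. Indeed, every $M\in\Dec(y,P)$ has $m(y,M)-m(y,P)>\Delta(y,P)>0$, so Pinsker's inequality bounds $I(P(y),M(y))$ away from zero. Hence $C$ is finite and continuous at $P$. \qed

\subsection{Proof of Proposition \ref{prop:updates}}\label{app:updates}

For $Q\in U$, let $\mathcal F(Q)\subseteq Z$ be the feasible set of \eqref{eq:DU}. It is convex by Lemma~\ref{lem:dual}(a), and its constraints are indexed by the same arms for all $Q\in U$. Call $z=(\eta,\mu)\in Z$ \emph{regular} if the left-hand sides of the last two lines of \eqref{eq:DU} are positive. By \eqref{eq:dual}, the dual functions are jointly continuous in $(z,Q)$ wherever $z$ is regular and $Q\in U$.

The function $\delta$ is continuous and bounded away from zero on $U$, so feasible points and their limits are regular. Hence each $\mathcal F(Q)$ is closed. Together with the continuity of $C$ at $P$, this continuity also gives two facts.
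\begin{enumerate}
\item[(i)] If $Q_n\to P$, $z_n\in\mathcal F(Q_n)$ and $z_n\to z$, then $z\in\mathcal F(P)$.
\item[(ii)] If $z\in Z$ satisfies all inequalities of \eqref{eq:DU} strictly at $P$, then $z\in\mathcal F(Q)$ for all $Q$ near $P$.
\end{enumerate}

\textbf{A strictly feasible point.} Slightly scaling up a nearly optimal rate for $C(P)$ gives an $\eta\ge0$ with
\[
\ip\eta{\Delta(P)}<C(P)+\epsilon/2,\qquad\Dist(\eta,y,P)>1\quad\forall y\in\xd(P).
\]
For each $y\in\xd(P)$, Lemma~\ref{lem:dual}(c) gives $\mu(y)\in\Lambda$ with $\Dual(\eta,y,P;\mu(y))>1$. In particular, $c_{y,\mu(y)}(r,x)\le\eta(x)$ for all $r$ and all $x\ne x^\star$. Put $\mu(y)=0$ for the other arms.

Now add a number slightly larger than $\delta(P)$ to every coordinate of $\eta$. This raises $\ip\eta{\Delta(P)}$ by slightly more than $\epsilon/2$, and by Lemma~\ref{lem:dual}(a) it lowers no dual function. The resulting point $z^\circ$ satisfies \eqref{eq:DU} strictly at $P$.

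\textbf{Deep update.} By (ii), $\mathcal F(Q)$ is nonempty for $Q$ near $P$, so it has a unique point $\DU(Q)$ of least norm. Let $z^\star=\DU(P)$. By concavity, $(1-\theta)z^\star+\theta z^\circ$ satisfies \eqref{eq:DU} strictly at $P$ for every $\theta\in(0,1]$. Applying (ii) and then letting $\theta\to0$ gives
\[
\limsup_{Q\to P}\|\DU(Q)\|\le\|z^\star\|.
\]
So $\DU(Q)$ stays bounded as $Q\to P$. By (i), each of its limit points lies in $\mathcal F(P)$ and has norm at most $\|z^\star\|$, and hence equals $z^\star$. Thus $\DU(Q)\to(\eta^\star,\mu^\star)$.

\textbf{Shallow update.} Write $(\eta',\mu)=\DU(Q')$ and let $Q,Q'\to P$. Since $z^\star$ is regular,
\begin{align*}
\Dual(\eta',y,Q;\mu(y))&\to\Dual(\eta^\star,y,P;\mu^\star(y))\ge1\qquad\forall y\in\xd(P),\\
\ip{\eta'}{\Delta(Q)}&\to\ip{\eta^\star}{\Delta(P)}\le C(P)+\epsilon.
\end{align*}
Lemma~\ref{lem:dual}(b) gives $\overline C(Q;\mu)\ge C(Q)$, and $C(Q)\to C(P)$. Fix any $a>1$ with $a(C(P)+\epsilon)<C(P)+2\epsilon$. Since $\Test$ is positively homogeneous and at least $\Dual$, the vector $a\eta'$ satisfies \eqref{eq:SU} once $Q$ and $Q'$ are close enough to $P$. We may take $a$ arbitrarily close to one, and $\eta'\to\eta^\star$. So the distance from $\eta'$ to the feasible set of \eqref{eq:SU} tends to zero.

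It remains to check that this distance is attained. For $Q,Q'$ near $P$, a minimizing sequence has a subsequence $\eta_n\to\eta$ with $\eta$ near $\eta^\star$. As $\eta^\star\ge\delta(P)$ on the suboptimal arms, $\eta$ is positive on them, and so $\eta\ge(1-o(1))\eta_n$ there. Lemma~\ref{lem:dual}(a) then gives $\Test(\eta,y,Q;\mu(y))\ge1$ for all $y\in\xd(Q)$. The linear constraint passes to the limit as well. Thus $\SU(Q,\DU(Q'))$ exists and tends to $\eta^\star$. \qed

\end{document}
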